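# Shallow ReLU$^k$ Networks at the Minimal Coefficient Budget: Barron Spaces, Loss of the Optimal Rate and Sharp Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when an $\ell^1$ bound $M$ on the outer coefficients destroys the optimal $H^m$ rate $n^{m-(k+1)}$ of shallow ReLU$^k$ networks. Let $V(f)$ be the least bound under which $f$ can be approximated at all. For sufficiently smooth Barron functions on a convex domain, every $M>V(f)$ gives the optimal rate. At $M=V(f)$ this fails by a power of $n$, in every Barron space and every dimension $d\ge2$. For our example we determine the exact exponents in the trade-off between width, error and excess budget. We also give real-valued and infinitely smooth counterexamples. On a spherical shell in dimension $d\ge3$, the ReLU rate for the analytic function $|x|$ drops from $n^{-2}$ to exactly $n^{-\frac12-\frac3{2(d-1)}}$.

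**Keywords:** Shallow neural networks; Approximation rates; Barron functions; Variation norm; Lower bounds; ReLU$^k$

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded domain and let $0\le m\le k$ be integers. Put $\sigma_k(t)=\max(0,t)^k$, with $\sigma_0$ the Heaviside function. The networks of width $n$ and budget $M\in[0,\infty]$ form the set
$$\Sigma^k_{n,M}=\Big\{\sum_{i=1}^n a_i\sigma_k(\omega_i\cdot x+b_i):\ \omega_i\in S^{d-1},\ b_i\in\mathbb R,\ a_i\in\mathbb C,\ \sum_i|a_i|\le M\Big\}.$$
We study $E_{n,M}(f)=\inf\{\|f-f_n\|_{H^m(\Omega)}:f_n\in\Sigma^k_{n,M}\}$ for $f$ in the Barron space $\mathscr B^s(\Omega)$, which has the norm
$$\|f\|_{\mathscr B^s}=\inf_{f_e|_\Omega=f}\int(1+|\xi|)^s|\hat f_e(\xi)|\,d\xi,\qquad \hat f_e(\xi)=\int f_e(x)e^{-i\xi\cdot x}dx .$$
Throughout, $p=k+1-m$. We shall use the smoothness condition
$$s>(d+1)\big(k-m+\tfrac12\big)+m+\tfrac12,\quad\text{that is,}\quad s-k-1>d\big(p-\tfrac12\big).\tag{1}$$

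In 2022, Siegel and Xu [2] proved two results for the unit cube.

**Theorem A.** If (1) holds, then $E_{n,\infty}(f)\lesssim\|f\|_{\mathscr B^s}\,n^{-p}\log n$.

**Theorem B.** For every $s\ge m$ there is $f\in\mathscr B^s$ with $E_{n,\infty}(f)\gtrsim n^{-p}$.

They asked whether such rates survive an $\ell^1$ bound on the coefficients. Lu and Huang [1, Theorem 2] assert that, under (1), some $f\in\mathscr B^s$ has $E_{n,M}(f)\gtrsim n^{-p+\delta}$ with $\delta>0$. However, their test function changes with $n$, and they do not relate $M$ to $f$. That relation decides the matter. Define
$$V(f)=\inf\Big\{M:\ f\text{ lies in the }L^2(\Omega)\text{-closure of }\bigcup_n\Sigma^k_{n,M}\Big\}.$$
If $M<V(f)$, the error does not tend to zero. Two questions remain.

**Question 1.** Does the rate $n^{-p}$ hold for every $M>V(f)$?

**Question 2.** Does it hold for $M=V(f)$?

The worst-case theory for rough targets does not distinguish these cases. The optimal rate $n^{-\frac12-\frac{2k+1}{2d}}$ on the variation space [3] is attained without increasing the coefficient sum, by a theorem of Siegel [4]. Yang and Shi [5] obtain such compression for weighted sums. For smoother targets, the results we know either let the budget grow with $n$ [6, Theorem 9] or only require it to be independent of $n$ [7]. We show that the answer to Question 1 is yes on convex domains, and that the answer to Question 2 is no.

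**Theorem 1.** Let $\Omega$ be convex and assume (1). If $f\in\mathscr B^s(\Omega)$ and $M>V(f)$, then $E_{n,M}(f)=O(n^{-p})$.

The next theorem is our main result.

**Theorem 2.** Let $d\ge2$. Assume (1) and $s>k+\frac{d+3}2$; the latter follows from (1) when $m<k$. Put
$$\beta=\frac{(d-1)(p-\frac12)}{2(s-k-1)},\qquad \tilde\varepsilon=\max\{\varepsilon,\ n^{-p/(1+\beta)}\}\quad(\varepsilon\ge0).$$
There is $f\in\mathscr B^s(\Omega)$ such that
$$E_{n,(1+\varepsilon)V(f)}(f)=n^{-p}\,\tilde\varepsilon^{\,-\beta+o(1)}\qquad\text{as }\tilde\varepsilon\to0.\tag{2}$$
In particular, $E_{n,V(f)}(f)=n^{-p/(1+\beta)+o(1)}$.

For example, take ReLU networks in $L^2([0,1]^3)$ with $s=7$. Every budget above $V(f)$ gives $O(n^{-2})$, while $V(f)$ itself gives $n^{-20/13+o(1)}$. For large $d$ and $s$ near the threshold (1), almost a third of the exponent is lost.

The function in Theorem 2 is complex-valued, as the setting of [1, 2] permits. The loss also occurs for real targets.

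**Theorem 3.** Let $d\ge3$ and assume (1). There is a real-valued $f\in\mathscr B^s(\Omega)$ for which the lower bound in (2) holds with $\beta=\frac{(d-2)(p-1/2)}{2(s-k+2)}$.

**Theorem 4.** Let $d\ge2$ and let $\Omega$ be convex. There is $f\in\bigcap_s\mathscr B^s(\Omega)$, real-valued if $d\ge3$, such that
$$E_{n,M_n}(f)=O(n^{-p})\iff\liminf_n M_n>V(f).$$

Section 6 treats an analytic target on a shell.

Before proving Theorem 1 we need two lemmas. Fix $R$ with $\Omega\subset B(0,R)$. Multiplication by a cutoff shows that $\|e^{i\xi\cdot x}\|_{\mathscr B^s}\lesssim(1+|\xi|)^s$. It also shows that the $\mathscr B^s$ norm is dominated by the $C^l$ norm on a fixed neighbourhood of $\overline\Omega$ when $l>s+d/2$. The first lemma uses the moment-preserving sampling of Bourgain and Lindenstrauss [8]; see also [3].

**Lemma 1.** Let $1/\gamma=p+\frac12$. Let $\omega_l\in S^{d-1}$, and let $v_l:[-L,L]\to\mathbb C$ be measurable with $|v_l|\le w_l$ and $w\in\ell^\gamma$. Put
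$$F(x)=\sum_l\int\sigma_k(\omega_l\cdot x+b)v_l(b)\,db,\qquad M=\sum_l\int|v_l| .$$
Then $E_{n,M}(F)\le C_L\|w\|_{\ell^\gamma}n^{-p}$.

*Proof.* Normalize $\sum w_l^\gamma=1$. It suffices to use $O(n)$ neurons. The terms with $nw_l^\gamma<1$ have total mass $O(n^{1-1/\gamma})=O(n^{1/2-p})$. Maurey's sampling of $n$ neurons approximates their sum with error $O(n^{-p})$ and does not increase the mass.

For every other $l$, split $[-L,L]$ into $n_l=\lceil nw_l^\gamma\rceil$ equal cells. Then $\sum n_l\le2n$. At arbitrarily small cost in $H^m$, and without increasing the mass, replace the measure on each cell by a finite sum $\sum c_i\delta_{b_i}$ with $c_i\ne0$. The conditions
$$t_i\ge0,\qquad\sum t_i|c_i|=\sum|c_i|,\qquad\sum t_ic_ib_i^q=\sum c_ib_i^q\quad(0\le q\le k)$$
define a polytope containing $(1,\dots,1)$. Its vertices have at most $2k+3$ nonzero coordinates. Independently in each cell, choose a random vertex with mean $(1,\dots,1)$ and use the coefficients $t_ic_i$.

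The error from one cell has mean zero and vanishes outside a slab of width $O(1/n_l)$. Its derivatives of order at most $m$ are $O(w_ln_l^{-p})$. The expected squared $H^m$ error is therefore at most
$$C\sum_lw_l^2n_l^{-2p}\le Cn^{-2p}\sum_lw_l^{\gamma}.\qquad\square$$

**Lemma 2.** If (1) holds, there is $C$ such that $E_{n,C\|u\|_{\mathscr B^s}}(u)\le C\|u\|_{\mathscr B^s}n^{-p}$ for all $u\in\mathscr B^s(\Omega)$.

*Proof.* By [2, Corollary 1], applied on a cube containing $\Omega$, we have $u=\sum_\xi c_\xi e^{i\xi\cdot x}$ on $\Omega$. Here $\xi$ runs over a translate of a fixed lattice, and $\sum(1+|\xi|)^s|c_\xi|\lesssim\|u\|_{\mathscr B^s}$.

Apply Taylor's formula with integral remainder to $e^{i|\xi|t}$ on $[-R,R]$. This gives $u=P+F$, where $P$ is a polynomial of degree at most $k$ and norm $O(\|u\|_{\mathscr B^s})$, and $F$ is as in Lemma 1 with $w_\xi=|c_\xi||\xi|^{k+1}$. A fixed finite set of neurons with $b>R$ spans these polynomials on $\Omega$. Hölder's inequality gives $\|w\|_{\ell^\gamma}\lesssim\|u\|_{\mathscr B^s}$, because $\sum_\xi(1+|\xi|)^{-(s-k-1)/(p-1/2)}<\infty$ by (1). $\square$

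## 2. The Proof of Theorem 1

Fix $M'\in(V(f),M)$ and a probability density $\varphi\in C_c^\infty(\Omega)$. For $0<t<1$ put
$$J_tu(x)=\int u\big((1-t)x+ty\big)\varphi(y)\,dy .$$
By convexity, $J_tu|_\Omega$ depends only on $u|_\Omega$. Extension by zero shows that $J_t:L^2(\Omega)\to\mathscr B^s(\Omega)$ is bounded. For an admissible extension $f_e$, the Fourier transform of $J_tf_e$ is
$$(1-t)^{-d}\,\hat f_e\Big(\frac{\xi}{1-t}\Big)\,\hat\varphi\Big(\frac{-t\xi}{1-t}\Big).$$
Hence $J_tf\to f$ in $\mathscr B^s$ as $t\to0$.

Choose first $t$, and then $f_N\in\Sigma^k_{N,M'}$ close to $f$ in $L^2$, so that $\|f-J_tf_N\|_{\mathscr B^s}\le(M-M')/C$. Lemma 2 approximates this difference at rate $n^{-p}$ with budget $M-M'$.

The image of a neuron under $J_t$ is $(1-t)^k\int\sigma_k(\omega\cdot x+b)\pi(b)\,db$, where $\pi$ is a smooth, compactly supported probability density. Thus Lemma 1 approximates $J_tf_N$ at rate $n^{-p}$ with budget $M'$. Adding the two networks proves Theorem 1. $\square$

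## 3. Counterexamples at the Minimal Budget

The networks in Section 2 place most of their mass in a few directions, with many neurons in each. We shall add a faint ripple to a smooth target, which has to be reproduced in many directions. At the minimal budget, a neuron can carry the ripple only if it also carries a much larger share of the smooth part. The smooth part is then spread over many directions, with few neurons in each.

In the complex case this is a quantitative form of the neuron sharing studied in [11]. Our test functions come from the Radon description of the variation norm [9, 10] and resemble ridgelets [12].

### 3.1 Test functions

Translating and dilating $\Omega$ multiplies all budgets by one constant and replaces the norms by equivalent ones. In Sections 3–5 we may therefore assume $\overline B(0,6)\subset\Omega$. Fix $\zeta\in C_c^\infty(\Omega)$ equal to $1$ on $B(0,6)$. Fix an even $W\in C_c^\infty((-2,2))$ with $0\le W\le1$ and $W=1$ on $[-1,1]$. Put $\mathbf e=(1,0,\dots,0)$ and $r=p+\frac{d-1}2$.

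Below, $\nu$ denotes a complex measure on $S^{d-1}\times[0,R]$ with total variation $\|\nu\|$, and $P$ denotes a polynomial of degree at most $k$. We write
$$G_\nu(x)=\int\sigma_k(\omega\cdot x+b)\,d\nu(\omega,b).$$
Since $\sigma_k(t)+(-1)^k\sigma_k(-t)=t^k$ for $t\neq0$, each $f_n\in\Sigma^k_{n,M}$ equals some $G_\nu+P$ almost everywhere on $\Omega$, where $\nu$ has at most $n$ atoms and $\|\nu\|\le M$.

Suppose that $\Phi(\omega,b)$ is Schwartz in $b$ and that $\Phi(-\omega,-b)=(-1)^{k+1}\Phi(\omega,b)$. With $\hat\Phi$ the Fourier transform in $b$, the formula
$$\hat K(\tau\omega)=(i\tau)^{k+1}\hat\Phi(\omega,\tau)/k!\tag{3}$$
is consistent for $\tau\in\mathbb R$. If $K$ is a Schwartz function, its marginal in direction $\omega$ is $\partial_b^{k+1}\Phi(\omega,\cdot)/k!$. Integration by parts then gives
$$K*(G_\nu+P)(x)=\int\Phi(\omega,\omega\cdot x+b)\,d\nu .\tag{4}$$

**Lemma 3.** For $l\in\{0,1,2\}$ and $\psi\in C_c^\infty((0,5))$,
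$$\Big|\int(\omega\cdot\mathbf e)^l\psi(b)\,d\nu\Big|\lesssim\|\psi\|_{H^r(\mathbb R)}\|G_\nu+P\|_{H^m(\Omega)}.$$

*Proof.* Take $\Phi=(\omega\cdot\mathbf e)^l\Psi(b)$, where $\Psi(b)=\psi(b)+(-1)^{k+1+l}\psi(-b)$. Then $\hat K(\xi)$ is a constant multiple of $\xi_1^lU(|\xi|)$, with $U(\tau)=\tau^{k+1-l}\hat\Psi(\tau)$. The function $U$ is even and entire; when $k=0$ and $l=2$ this uses that $\hat\Psi$ is odd.

We have $|U(\tau)|\le C_\psi e^{5|\operatorname{Im}\tau|}$, and $|\operatorname{Im}\sqrt{z\cdot z}|\le|\operatorname{Im}z|$ on $\mathbb C^d$. By the Paley–Wiener–Schwartz theorem, $K$ is supported in $\overline B(0,5)$. It is smooth because $\hat K$ decays rapidly. Polar coordinates give $\|K\|_{H^{-m}}\lesssim\|\psi\|_{H^r}$. Now use (4) at $x=0$, where $G_\nu+P$ may be replaced by $\zeta(G_\nu+P)$. $\square$

Fix $0<\eta<\frac12$. Let $\Lambda$ be so large that $h=\Lambda^{\eta-1}<\frac18$. For $\theta\in S^{d-1}$ and $\lambda\in\mathbb R$, define
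$$S_{\theta,\lambda}\nu(x)=\int W\Big(\frac{|\omega-\theta|}h\Big)W\Big(\frac{\omega\cdot x+b}h\Big)e^{i\lambda(\omega\cdot x+b)}\,d\nu(\omega,b).$$

**Lemma 4.** There is a function $T$, depending only on $\eta,k,m,\Omega$ and the fixed cutoffs, with $T(\lambda)=O(\lambda^{-q})$ for every $q$ and with the following property. Let $\Theta\subset S^{d-1}$ be $h$-separated and let $u=G_\nu+P$. Then there are functions $A_{\theta,\lambda}$, for $\theta\in\Theta$ and $\lambda\in\Lambda\mathbb Z\setminus\{0\}$, such that
$$\sum_{\theta,\lambda}|\lambda|^{-2p}\|A_{\theta,\lambda}\|_{L^2(\mathbb R^d)}^2\lesssim h^2\|u\|_{H^m(\Omega)}^2\tag{5}$$
and, whenever $|x|\le4$ and $\theta\cdot x\le-2$,
$$|S_{\theta,\lambda}\nu(x)-A_{\theta,\lambda}(x)|\le T(|\lambda|)\big(\|\nu\|+\|u\|_{H^m(\Omega)}\big).\tag{6}$$
The same statement holds with $S_{\theta,\lambda}((\omega\cdot\mathbf e)\nu)$ in (6).

*Proof.* Let $\chi(\omega)=W(|\omega-\theta|/h)$, multiplied by $\omega\cdot\mathbf e$ for the last assertion. Put $w(t)=W(t/h)e^{i\lambda t}$, and define $v$ by
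$$\hat v(\tau)=h\hat W\big(h(\tau-\lambda)\big)\,W\big(4(\tau-\lambda)/\lambda\big).$$
Since $h|\lambda|\ge|\lambda|^\eta$, every Schwartz seminorm of $w-v$ is $O(|\lambda|^{-q})$ for every $q$. Define $K$ by (3) with
$$\Phi(\omega,b)=\chi(\omega)v(b)+(-1)^{k+1}\chi(-\omega)v(-b),$$
and set $A_{\theta,\lambda}=K*(\zeta u)$.

The function $\hat K$ is smooth and supported where $|\xi|\asymp|\lambda|$. The caps have bounded overlap and $h\Lambda\ge1$, so
$$\sum_{\theta,\lambda}|\lambda|^{-2p}|\hat K(\xi)|^2\lesssim h^2|\xi|^{2m}.$$
Plancherel's theorem gives (5).

Next we show that $|K(z)|\lesssim_q(|\lambda||z|)^{-q}$ for $|z|\ge1$. Polar coordinates and the one-sided support of $\hat v$ give
$$K(z)=c\int_{S^{d-1}}\chi(\omega)\,v^{(k+d)}(\omega\cdot z)\,d\omega,$$
where $|c|$ depends only on $k$ and $d$.

If $|\theta\cdot z|\ge|z|/2$, then $|\omega\cdot z|\ge|z|/4>2h$ on the cap. There $v=v-w$, and the bound follows. Otherwise the spherical gradient of $\omega\cdot z$ is $\gtrsim|z|$ on the cap, and repeated integration by parts gives
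$$\int\chi(\omega)e^{i\tau\omega\cdot z}d\omega=O\big((h|\tau||z|)^{-q}\big)\quad\text{for every }q.$$
The bound follows again, since $|\tau|\asymp|\lambda|$ on the support of $\hat v$ and $\int|\tau|^{k+d}|\hat v|\lesssim|\lambda|^{k+d}$.

Equivalence of norms on polynomials gives $|u(z)|\lesssim(\|\nu\|+\|u\|_{H^m(\Omega)})(1+|z|)^k$ on $\mathbb R^d$. Hence $K*((1-\zeta)u)(x)$ is an admissible error in (6). So is the effect of replacing $v$ by $w$ in (4). After that replacement the second term of $\Phi$ contributes nothing, because $|\omega+\theta|\le2h$ and $b\ge0$ imply $\omega\cdot x+b\ge2-8h>2h$. $\square$

We also need a standard power sum inequality.

**Lemma 5.** If $s_l=\sum_{i=1}^Nc_iz_i^l$ with $|z_i|=1$, then $\sum_{0<|l|<2N}|s_l|^2\ge\frac12|s_0|^2$.

*Proof.* The $2N\times2N$ matrix $H=(s_{l-l'})$ has rank at most $N$, and $H-s_0I$ acts as $-s_0$ on its kernel. Thus
$$N|s_0|^2\le\|H-s_0I\|_F^2\le2N\sum_{0<|l|<2N}|s_l|^2.\qquad\square$$

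### 3.2 The target functions

Let $\Lambda_j=2^j$ and $\ell_j=j^{-2}$. Let $0<\delta_j\le\Lambda_j^{-a}$ for $j\ge j_0$, where $a>r$ is fixed. Choose disjoint intervals $I_j=[c_j-2\ell_j,c_j+2\ell_j]\subset[2,3]$, and put
$$W_j(b)=W\Big(\frac{b-c_j}{\ell_j}\Big),\qquad g_j(b)=\delta_jW_j(b)\cos(\Lambda_jb),\qquad g=\sum_{j\ge j_0}g_j .$$
We take $j_0$ so large that the intervals fit, $\ell_j\Lambda_j\ge1$, and $|g|+|g'|\le1/(100R)$.

Fix $\rho\in C_c^\infty((1,4))$ equal to $1$ on $[2,3]$, and $\psi\in C_c^\infty((0,5))$ equal to $1$ on $[1,4]$. Both take values in $[0,1]$. In each of the following cases, $d\vartheta$ is the uniform probability measure on a sphere $\mathbb S$ of dimension $D$.

**Case C** ($d\ge2$). Let $\mathbb S=S^{d-1}$ and $D=d-1$. Put
$$d\mu=(\rho(b)+ig(b))\,d\vartheta\,db,\qquad\phi(\omega,b)=\psi(b)\,e^{-i\arctan g(b)},\qquad\nu^*=\operatorname{Im}\nu .$$

**Case R** ($d\ge3$). Let $\mathbb S=S^{d-1}\cap\mathbf e^\perp$ and $D=d-2$. Let $\mu$ be the image of $\rho(b)\,d\vartheta\,db$ under
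$$(\vartheta,b)\mapsto\big(g(b)\mathbf e+\sqrt{1-g(b)^2}\,\vartheta,\ b\big),$$
and put
$$\phi(\omega,b)=\psi(b)\big(1-\tfrac14(\omega\cdot\mathbf e-g(b))^2\big),\qquad\nu^*=(\omega\cdot\mathbf e)\nu .$$

In both cases the target is $f=G_\mu$. We have $|\phi|\le1$ and $\int\phi\,d\mu=\|\mu\|$. In the coordinates $(\vartheta,b)$, the measure $\mu^*$ is $g(b)\,d\vartheta\,db$.

Truncating the series for $g$ in the definition of $\phi$ gives smooth functions $\phi_J$, with $|\phi_J|\le1$, that converge uniformly to $\phi$. Lemma 3, used with $m=0$, shows that $V(f)\ge|\int\phi_J\,d\mu|$. Discretizing $\mu$ shows that $V(f)\le\|\mu\|$. Hence
$$V(f)=\|\mu\|.$$
If $F$ is smooth and $F(0)=0$, then $\|F(g_j)\|_{H^r}\lesssim\delta_j\Lambda_j^r$, which is summable. The supports are disjoint, so Lemma 3 and passage to the limit give
$$\Big|\int\phi\,d(\nu-\mu)\Big|\lesssim\|G_\nu+P-f\|_{H^m(\Omega)}.\tag{7}$$

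### 3.3 The lower bound

**Proposition 1.** Let $0<\eta<\min\{\frac12,\frac{a-r}d\}$, and suppose that $T(\Lambda_j)=o(\delta_j\Lambda_j^{-d})$. The following holds for all large $j$. If $f_n\in\Sigma^k_{n,(1+\varepsilon)V(f)}$ and $E=\|f-f_n\|_{H^m(\Omega)}$ satisfy $E+\varepsilon\le\ell_j^2\delta_j^2$, then
$$E\ge n^{-p}\Lambda_j^{D(p-1/2)-d(p+1)\eta}.$$

*Proof.* We drop the index from $\Lambda_j,\ell_j,\delta_j$ and put $h=\Lambda^{\eta-1}$. All estimates refer to $j\to\infty$ and are uniform in $n$, $\varepsilon$ and $f_n$. Write $f_n=G_\nu+P$, where $\nu$ has masses $a_i$ at the points $(\omega_i,b_i)$. Put
$$\Delta_i=|a_i|-\operatorname{Re}\big(a_i\phi(\omega_i,b_i)\big)\ge0 .$$
By (7),
$$\sum_i\Delta_i\lesssim E+\varepsilon\le\ell^2\delta^2.\tag{8}$$
The proof proceeds through three claims.

**Claim 1.** If $b_i\in I_j$, the corresponding mass $a_i^*$ of $\nu^*$ satisfies
$$|a_i^*|\le4\delta\operatorname{Re}a_i+9\Delta_i/\delta .$$

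In Case C we have $|\phi|=1$ and $|\phi-1|\le\delta$ at this atom, and $\big|a_i\phi-|a_i|\big|^2=2|a_i|\Delta_i$. In Case R we have
$$\Delta_i\ge|a_i|(1-\phi)=\tfrac14|a_i|\big(\omega_i\cdot\mathbf e-g(b_i)\big)^2.$$
In both cases it follows that
$$|a_i^*|\le\delta|a_i|+2\sqrt{|a_i|\Delta_i}\le2\delta|a_i|+\Delta_i/\delta .$$
Also $\operatorname{Re}a_i\ge|a_i|-\Delta_i-|a_i||1-\phi|$, which gives $|a_i|\le2\operatorname{Re}a_i+4\Delta_i$. This proves Claim 1.

Let $\Theta$ be a maximal $h$-separated subset of $\mathbb S$, so that $|\Theta|\asymp h^{-D}$. Choose $\theta\in\Theta$ uniformly at random. Then choose $x$ uniformly in the tube
$$x=-t\theta+y,\qquad|t-c_j|\le\ell/2,\quad y\perp\theta,\quad|y|\le\Lambda^{-2\eta}.$$
If $|\omega-\theta|\le2h$, then
$$\omega\cdot x=-t+O(h^2+h\Lambda^{-2\eta})=-t+o(1/\Lambda).\tag{9}$$
Hence $S_{\theta,\lambda}$ at $x$ involves only points with $|b-t|\le3h$. At such points $b\in I_j$, $\rho(b)=1$ and $g(b)=\delta\cos\Lambda b$.

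**Claim 2.** There is $c_0>0$ such that, for all these $\theta$ and $x$,
$$|S_{\theta,\Lambda}\mu^*(x)|\ge c_0\delta h^{D+1},\qquad\sum_{l\ne0}|S_{\theta,l\Lambda}\mu(x)|^2=o(h^{2D+2}).$$

On the relevant part of $\mu$ we have $|\omega-\vartheta|=O(\delta)=o(h)$. Together with (9), this gives
$$S_{\theta,\Lambda}\mu^*(x)=\delta\int W\Big(\frac{|\vartheta-\theta|}h\Big)d\vartheta\int W\Big(\frac{b-t}h\Big)e^{i\Lambda(b-t)}\cos\Lambda b\,db+o(\delta h^{D+1}).$$
The first integral is $\asymp h^D$. The second has modulus $\frac h2(\hat W(0)+o(1))$, since $\Lambda h\to\infty$. This proves the first estimate.

For the second, fix $\vartheta$ and integrate by parts once in $b$. The phase $\omega\cdot x+b$ has derivative at least $\frac12$ and bounded second derivative; in Case R this uses $a>r\ge2$. The amplitude has derivative $O(1/h)$ and is supported in an interval of length $O(h)$. The relevant $\vartheta$ have measure $O(h^D)$. Therefore $|S_{\theta,\lambda}\mu(x)|\lesssim h^D/|\lambda|$. Since $1/\Lambda=o(h)$, Claim 2 follows.

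Let
$$\kappa_i=W\Big(\frac{|\omega_i-\theta|}h\Big)W\Big(\frac{\omega_i\cdot x+b_i}h\Big),$$
and let $N$ be the number of nonzero $\kappa_i$.

**Claim 3.** With probability at least $\frac12$,
$$N\le N_0:=Cnh^{D+1}/\ell\qquad\text{and}\qquad|S_{\theta,0}\nu(x)|\ge c_0h^{D+1}/8 .$$

Each $\kappa_i$ is nonzero with probability $O(h^{D+1}/\ell)$. For a suitable $C$, Markov's inequality gives $N\le N_0$ with probability at least $\frac34$. By (8), we also have
$$\mathbb E\sum_i\kappa_i\Delta_i=o(\delta^2h^{D+1}).\tag{10}$$

Next apply Lemma 4 to $S_{\theta,\Lambda}(\nu-\mu)^*$. In Case C take $u=\operatorname{Im}(G_{\nu-\mu}+P)$, and in Case R use the last assertion of the lemma. Each tube has volume $\asymp\ell\Lambda^{-2(d-1)\eta}$. Setting
$$Q=h^{D+2}\ell^{-1}\Lambda^{2(d-1)\eta}E^2,$$
we obtain
$$\mathbb E|S_{\theta,\Lambda}(\nu-\mu)^*(x)|^2\lesssim\Lambda^{2p}Q+T(\Lambda)^2=o(\delta^2h^{2D+2}).\tag{11}$$
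For the last step, note that $E\le\ell^2\delta^2$ and $2p+D\le2r$ give
$$\frac{\Lambda^{2p}Q}{\delta^2h^{2D+2}}\le\Lambda^{2r+2(d-1)\eta-2a}\to0 .$$
Finally, Claim 1 gives
$$|S_{\theta,\Lambda}\nu^*(x)|\le4\delta\operatorname{Re}S_{\theta,0}\nu(x)+\frac9\delta\sum_i\kappa_i\Delta_i .$$
By Claim 2, (10) and (11), the asserted bound on $S_{\theta,0}\nu(x)$ holds with probability $1-o(1)$. This proves Claim 3.

On the event in Claim 3, apply Lemma 5 to $s_l=S_{\theta,l\Lambda}\nu(x)$. Let $A_{\theta,\lambda}$ be given by Lemma 4 for $\nu-\mu$. By (6) and the second estimate in Claim 2,
$$\sum_{0<|l|<2N_0}|A_{\theta,l\Lambda}(x)|^2\gtrsim h^{2D+2}.$$
Taking expectations and using (5), we get $h^{2D+2}\lesssim(N_0\Lambda)^{2p}Q$. Since $N_0\Lambda=Cnh^D\Lambda^\eta/\ell$, this reads
$$E\gtrsim n^{-p}\,h^{-D(p-1/2)}\,\ell^{\,p+1/2}\,\Lambda^{-(p+d-1)\eta}.$$
Substitute $h=\Lambda^{\eta-1}$, and absorb the constant and the power of $\ell$ into one more factor $\Lambda^{-\eta}$. $\square$

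**Corollary 1.** If $\delta_j=\ell_j\Lambda_j^{-a}$ with $a>r$, then $f$ satisfies the lower bound in (2) with $\beta=D(p-\frac12)/(2a)$.

*Proof.* A network with $E>\tilde\varepsilon$ satisfies the bound, because $\tilde\varepsilon\ge n^{-p}\tilde\varepsilon^{-\beta}$. Otherwise, take the largest $j$ with $2\tilde\varepsilon\le\ell_j^2\delta_j^2$. Then $\Lambda_j=\tilde\varepsilon^{-1/(2a)+o(1)}$, and Proposition 1 applies with arbitrarily small $\eta$. $\square$

**Remark 1.** The proof allows an arbitrary polynomial of degree at most $k$ at no cost. Moreover, $\mu$ uses only hyperplanes that meet $\Omega$. The lower bounds therefore also hold for the variation norm with bounded biases [3], and for the version in which such polynomials are free.

## 4. The Proof of Theorem 2

Use Case C with $a=s-k-1$ and $\delta_j=\ell_j\Lambda_j^{-a}$. If $p=1$, then $a>r$ by hypothesis. If $p\ge2$, this follows from (1), since $d(p-\frac12)-r=(d-1)(p-1)-\frac12>0$.

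We have $f(x)=\int F(\vartheta\cdot x)\,d\vartheta$, where $F^{(k+1)}(t)=k!\,(\rho+ig)(-t)$. Also
$$\int(1+|\tau|)^a|\hat g_j(\tau)|\,d\tau\lesssim\delta_j\Lambda_j^a=\ell_j,$$
which is summable. Thus $F$ is the sum of a smooth function and a Fourier integral with finite $s$-th moment, and $f\in\mathscr B^s(\Omega)$. Corollary 1 gives the lower bound.

For the upper bound, let $\varepsilon>0$ be small and let $J$ be the least index with $\delta_J^2\le\varepsilon$. Then $\Lambda_J\lesssim\varepsilon^{-1/(2a)}$. Put
$$t_j=\delta_j^2/\varepsilon,\quad v_j=t_jW_j+ig_j\quad(j>J),\qquad v_J=\rho+ig-\sum_{j>J}v_j .$$
On $I_j$, for $j>J$, we have
$$|v_J|+|v_j|\le1-t_jW_j+W_j\sqrt{t_j^2+\delta_j^2}\le1+\varepsilon/2 .$$
Outside these intervals $v_J=\rho+ig$. Hence $\sum_{j\ge J}\int|v_j|\le(1+\frac\varepsilon2)V(f)$. Since $t_j\le(\delta_j/\delta_J)^2$, we also have
$$\|v_j\|_\infty\le2\cdot2^{-a(j-J)},\qquad\|v_j^{(l)}\|_\infty\le C_l\Lambda_j^l\qquad(j\ge J).$$

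Fix $0<\eta<1/d$. By Carathéodory's theorem, there is a probability measure $\pi_j$ on $S^{d-1}$ with $N_j\lesssim\Lambda_j^{(1+\eta)(d-1)}$ atoms that agrees with $d\vartheta$ on polynomials of degree at most $\Lambda_j^{1+\eta}$. Put
$$F_j(t)=\int\sigma_k(t+b)v_j(b)\,db,\qquad f_\varepsilon(x)=\sum_{j\ge J}\int F_j(\omega\cdot x)\,d\pi_j(\omega).$$
By Jackson's theorem, for any fixed $l$ and $q$, the function $F_j$ is within $O(\Lambda_j^{-q})$ in $C^l[-2R,2R]$ of a polynomial of that degree. Consequently $\|f-f_\varepsilon\|_{\mathscr B^s}=O(\Lambda_J^{-q})=O(\varepsilon^2)$ for large $q$. Lemma 2 approximates $f-f_\varepsilon$ with error $O(n^{-p})$ and budget at most $\varepsilon V(f)/2$.

Apply Lemma 1 to $f_\varepsilon$ with the weights $\pi_j(\{\omega\})\|v_j\|_\infty$. We have $\sum_\omega\pi_j(\{\omega\})^\gamma\le N_j^{1-\gamma}$ and $a>(1+\eta)(d-1)(p-\frac12)$. Summing a geometric series gives
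$$\|w\|_{\ell^\gamma}\lesssim\Lambda_J^{(1+\eta)(d-1)(p-1/2)}\lesssim\varepsilon^{-(1+\eta)\beta}.$$
Thus
$$E_{n,(1+\varepsilon)V(f)}(f)\lesssim n^{-p}\varepsilon^{-(1+\eta)\beta}.$$
This proves the upper bound when $\varepsilon=\tilde\varepsilon$. If $\varepsilon<\tilde\varepsilon$, construct the network for $\tilde\varepsilon$ and divide it by $1+\tilde\varepsilon$. The additional error is $O(\tilde\varepsilon)=O(n^{-p}\tilde\varepsilon^{-\beta})$. Since $\eta$ is arbitrary, Theorem 2 follows. $\square$

## 5. The Proofs of Theorems 3 and 4

We first check smoothness in Case R. Up to a smooth function, $f(x)$ equals $\sum_j\int F_j(\mathbf e\cdot x,\vartheta\cdot x)\,d\vartheta$, where for $z\in\mathbb R^2$
$$F_j(z)=\int\big[\sigma_k(v(b)\cdot z+b)-\sigma_k(z_2+b)\big]db,\qquad v=\big(g_j,\sqrt{1-g_j^2}\big).$$
For $|z|\le2R$, the function $b\mapsto v(b)\cdot z+b$ has derivative at least $\frac12$. Let $b(z)$ be its zero. Implicit differentiation shows that the derivatives of $b(z)$ of order $l\ge1$ are $O(\Lambda_j^{l-1})$. For $|\alpha|=k+1$,
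$$\partial^\alpha F_j(z)=k!\,\Big[\frac{v(b)^\al%
pha}{1+v'(b)\cdot z}-(0,1)^\alpha\Big]_{b=b(z)} .$$
The derivatives of the bracket of order $l\ge0$ in $(b,z)$ are $O(\delta_j\Lambda_j^{l+1})$. Since also $F_j=O(\delta_j)$, the chain rule gives
$$\|F_j\|_{C^l}\lesssim\delta_j\Lambda_j^{l-k}\qquad(l\ge k+1).$$

Take $l=\lfloor s\rfloor+2>s+1$. In two variables, this $C^l$ norm controls the $\mathscr B^s$ norm. Composition with $x\mapsto(\mathbf e\cdot x,\vartheta\cdot x)$ preserves the lengths of frequencies. Therefore
$$\|f\|_{\mathscr B^s}\lesssim1+\sum_j\delta_j\Lambda_j^{s-k+2}.\tag{12}$$

For Theorem 3, take $a=s-k+2$ and $\delta_j=\ell_j\Lambda_j^{-a}$. Then $a>r$ by (1), $f\in\mathscr B^s$ by (12), and Corollary 1 gives the result. $\square$

For Theorem 4, use Case R if $d\ge3$ and Case C if $d=2$. Let $a=r+1$, and fix an admissible $\eta$ so small that the exponent in Proposition 1 is positive. The function $T$ does not depend on $g$, so we may take
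$$\delta_j=\max\{T(\Lambda_j)^{1/2},\ \Lambda_j^{-j}\}.$$
This sequence decays faster than every power of $\Lambda_j$. Hence Proposition 1 applies, and $f$ belongs to every $\mathscr B^s$ by (12) or by the estimate in Section 4.

If $\liminf M_n>V(f)$, use Theorem 1. Conversely, suppose that $\liminf M_n\le V(f)$ and $E_{n,M_n}(f)=O(n^{-p})$. Along a subsequence there are then networks with $E+\varepsilon\to0$ and $n^pE$ bounded. This contradicts Proposition 1 for large $j$. $\square$

## 6. An Analytic Example on a Shell

On a nonconvex domain, a loss of a power of $n$ can occur even for an analytic target. In this section $k=1$ and $m=0$.

**Theorem 5.** Let $d\ge3$, $\Omega=\{1<|x|<2\}$ and $f(x)=|x|$. Then $E_{n,M}(f)=O(n^{-2})$ for every $M>V(f)$, whereas
$$E_{n,V(f)}(f)\asymp n^{-\frac12-\frac3{2(d-1)}}.$$

This exponent is known from the approximation of the ball by zonotopes [8, 13], where all biases vanish. The new point is that free biases improve it as soon as the budget exceeds $V(f)$, and not before.

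We use the classical fact that $Y\mapsto\frac12\int_{S^{d-1}}Y(x)|\omega\cdot x|\,dx$ multiplies spherical harmonics of even degree $l$ by numbers of modulus $\asymp(1+l)^{-1-d/2}$ [13, Section 6].

*Proof.* Write $f=c_d\int\sigma_1(\omega\cdot x)\,d\omega$, with $d\omega$ normalized. Choose a smooth, radial, nonincreasing function $\varphi\ge0$ that is constant for $|x|\le\frac43$ and vanishes for $|x|\ge\frac53$. Then
$$\int_\Omega\sigma_1(\omega\cdot x+b)\,\Delta\varphi\,dx=\int_{\omega\cdot x+b=0}\varphi=:\phi(b).$$
Normalize $\varphi$ so that $\phi(0)=1$. As a function of $b^2$, $\phi$ is nonincreasing and has a negative derivative at $0$. Hence $0\le\phi(b)\le1-c\min(1,b^2)$. It follows that $V(f)=c_d$, and that every $f_n\in\Sigma^1_{n,c_d}$ with error $E$ satisfies
$$\sum_i|a_i|\min(1,b_i^2)\lesssim E.\tag{13}$$

*Upper bounds.* Mollify $f$, and then replace $d\omega$ by a sufficiently fine finitely supported probability measure. The result has the form in Lemma 1, with mass $c_d$. It is arbitrarily close to $f$ in any $C^l$ norm near $\overline\Omega$. Lemmas 1 and 2 therefore give $O(n^{-2})$ for $M>c_d$.

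For $M=c_d$, partition the sphere into $n$ cells of equal measure and diameter $O(h)$, where $h\asymp n^{-1/(d-1)}$. Sample as in Lemma 1, preserving the mass and barycentre of each cell. The error from one cell is $O(h/n)$ and is supported in a slab of width $O(h)$. The expected squared error is $O(h^3/n)$, as required.

*Lower bound.* Let $h=cn^{-1/(d-1)}$ with $c$ small. By mollifying an indicator function, choose an even function $Z_0\ge0$ on the sphere that vanishes within $2h$ of every $\omega_i$, has mean at least $\frac12$, and has derivatives of order $l$ bounded by $C_lh^{-l}$. By the fact quoted above, there is an even smooth $Y$ with $\|Y\|_2\lesssim h^{-1-d/2}$ such that
$$Z(\omega,b)=\frac12\int_{S^{d-1}}Y(x)\,|\omega\cdot x+b|\,dx\qquad(\omega\in\mathbb R^d)$$
satisfies $Z(\omega,0)=|\omega|Z_0(\omega/|\omega|)$.

The function $Z$ is even in $b$, smooth for $|b|<|\omega|$, and solves the wave equation $\partial_b^2Z=\Delta_\omega Z$. Finite speed of propagation gives $Z(\omega_i,b)=0$ for $|b|\le h$.

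For $h\le|b|\le\frac14$, finite speed lets us replace the initial value by $u(\omega)=Z(\omega,0)W(|\omega-\omega_i|/|b|)$. The Fourier formula for the solution and the Cauchy–Schwarz inequality give
$$|Z(\omega_i,b)|\lesssim\|\hat u\|_1\lesssim h^{-d/2}\|(1+h|\xi|)^d\hat u\|_2\lesssim(|b|/h)^{d/2}\le b^2h^{-1-d/2}.\tag{14}$$

Choose $w\in C_c^\infty((1,2))$ with $\int w=0$ and $\int tw(t)\,dt=1$, and define
$$\mathcal L(v)=\int w(t)\int_{S^{d-1}}v(tx)Y(x)\,dx\,dt .$$
This functional annihilates affine functions and has norm $O(h^{-1-d/2})$ on $L^2(\Omega)$. Its value on a neuron is $\int tw(t)Z(\omega,b/t)\,dt$. In particular, $\mathcal L(f)\ge c_d/2$.

Use (14) for $|b_i|\le\frac14$, the norm of $\mathcal L$ for $\frac14<|b_i|<2$, and the fact that the neuron is affine on $\Omega$ for $|b_i|\ge2$. This gives
$$|\mathcal L(\sigma_1(\omega_i\cdot x+b_i))|\lesssim h^{-1-d/2}\min(1,b_i^2).$$
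By (13),
$$c_d/2\le|\mathcal L(f-f_n)|+|\mathcal L(f_n)|\lesssim h^{-1-d/2}E .$$
Thus $E\gtrsim n^{-\frac{d+2}{2(d-1)}}=n^{-\frac12-\frac3{2(d-1)}}$. $\square$

## 7. Conclusion

Consider convex domains, smoothness satisfying (1), and budgets that permit convergence. The loss of the optimal rate asserted in [1] can then occur only at $M=V(f)$, and at that budget it does occur in every dimension $d\ge2$. For some infinitely smooth targets, even an excess budget tending to zero arbitrarily slowly is insufficient. On a shell, the minimal budget lowers the exponent of an analytic target from $2$ to a value that tends to $\frac12$ with the dimension.

The exponents in Theorems 2 and 5 are exact for the functions given. We have not shown that Theorem 2 gives the largest possible loss over all of $\mathscr B^s$, and real-valued targets in the plane are not covered.
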